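# Nash learning in time independent of the number of players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the networks on which Nash equilibrium can be learned from payoffs in a time that does not grow with the number of players. On a family of bounded-degree networks, this is possible in all games if and only if the family is hyperfinite, that is, its members fall into pieces of bounded size when a small fraction of the players is removed. One bit of advice per player then suffices. Otherwise no amount of memory, computation or knowledge of the network helps. For players who know only their own actions and payoffs, the critical growth condition is subexponential growth. A single variant of regret testing drives every player's regret to zero in all games on all such networks, finite or infinite, and no rule does so under any exponential growth bound.

**Keywords** Regret testing; Completely uncoupled dynamics; Graphical games; Large populations; Hyperfinite graphs. *JEL Classification* C72, C73, D83, D85.

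## 1 Introduction

We determine when a large population can learn Nash equilibrium in a time that does not depend on its size. The question comes from Germano and Lugosi [11]. Building on the regret testing of Foster and Young [9], they show that players who see only their own payoffs can converge almost surely to an equilibrium of a generic finite game. They offer this as a possible explanation of equilibrium in large interactive systems. They also note that their time bound is exponential in the number of players, since the search waits for everybody to be lucky at once.

In a large system, a player's payoff typically depends on a few neighbors in a network [18]. We keep the payoffs otherwise arbitrary and ask how long it takes until most players are nearly best replying. The answer depends on the geometry of the network.

The main result, Theorem 3, covers every family of finite networks of bounded degree. If the family is hyperfinite, the learning time is bounded independently of the number of players. If it is not, a fixed fraction of the players can be kept far from a best reply for arbitrarily long. This holds even if every player's rule is designed for her position in the given network.

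The other theorems concern the unknown game model of [9, 11], in which players know nothing about the network. Theorem 1 gives one rule that works in all games on all networks of subexponential growth. Theorem 2 shows that no exponential growth rate can be allowed, and that hyperfiniteness alone is not enough in this model. Theorem 4 shows that it is enough when influence between players is mutual.

The rule lets a small random set of players rest, so that each of the others is screened from all but a bounded part of the population. The others then test regrets. Discontent spreads in the direction of influence, and a player stops searching when none reaches her. All of this is carried out through small trembles around the current mixed actions.

Earlier general results on payoff-based learning, such as [1, 9, 11, 27], treat a fixed finite population. Waiting times that do not grow with the population are known for coordination games on suitable networks (Ellison [6], Young [28]). Closest in form to Theorem 3 is the work of Hutchcroft, Rospuskova and Tamuz [17], who connect amenability of the network with efficient play in a pure coordination game.

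Among impossibility results, those of Hart and Mas-Colell [13, 14] restrict the form or the recall of the dynamics. The exponential bounds of Hart and Mansour [12] and Babichenko and Rubinstein [2] use payoffs that depend on many players. Computational hardness of approximate equilibrium for most players, see [24], is conditional and concerns worst-case networks. Hirvonen, Schmid, Chatterjee and Schmid [16] use locality to bound the time needed to reach exact pure equilibria of particular games.

Our lower bounds start from an idea of Simon and Tomkowicz [26]. They combine a parity rule on a binary tree with random stakes that discourage mixing, and obtain a Bayesian game without measurable approximate equilibria. They also point to the role of small "firewalls" in amenable structures. Theorem 2 is essentially their argument moved to repeated play. Theorem 3 needs more, because a finite network need have no symmetry and a designer may place firewalls anywhere. We show that every non-hyperfinite family contains structures that no small firewall can break.

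Section 2 defines the model and the rule, and Section 3 gives the rule's basic properties. Sections 4–6 state the theorems. Proofs are collected in Section 7.

## 2 Preliminary definitions

A *network* is a finite or countable graph $G=(V,E)$ of bounded degree, whose vertices are the players. Write $B_r(i)$ for the ball of radius $r$ around $i$, and $N=|V|$. A *game on $G$* gives each player $i$ a finite action set and a payoff $\gamma^i\in[0,1]$ that depends only on the actions in $B_1(i)$.

Player $j\ne i$ *influences* $i$ if a change in $j$'s action alone can change $\gamma^i$. Influence is *mutual* if this relation is symmetric. The *regret* of $i$ at a mixed action profile $\sigma$ is
$$R^i(\sigma)=\max_{a}\gamma^i(a,\sigma^{-i})-\gamma^i(\sigma).$$
With $\|\cdot\|$ denoting total variation distance,
$$|R^i(\sigma)-R^i(\tau)|\le 2\sum_{j\in B_1(i)}\|\sigma^j-\tau^j\|.\tag{1}$$
For finite $G$, the *average regret* is $\bar R(\sigma)=N^{-1}\sum_iR^i(\sigma)$.

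In period $t=1,2,\dots$ the players draw actions independently from mixed actions $\sigma^i_t$. We consider two kinds of learning.

* A *completely uncoupled rule* is the same for all players and networks. It determines $\sigma_t^i$ from $i$'s number of actions, her own past actions and payoffs, and her private randomization.
* An *informed procedure* gives each player her own rule, designed with knowledge of $G$ and, if the game is random, of its distribution. Here $\sigma^i_t$ may also depend on $i$'s payoff function, on the past actions of those who influence her, and on a public random signal.

All rules are measurable, and all randomization is independent of the game.

A network has *growth at most $f$* if $|B_r(i)|\le f(r)$ for all $i$ and $r$. The function $f$ is *subexponential* if $r^{-1}\log f(r)\to0$. In that case
$$\eta_f(\Lambda)=4\sqrt{\frac{\log\big((\Lambda+1)f(\Lambda)\big)}{\Lambda}}\longrightarrow0 .$$

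A family $\mathcal G$ of finite networks is *hyperfinite* (Elek [5]) if for every $\delta>0$ there is a $k$ such that each $G\in\mathcal G$ has a set of at most $\delta N$ vertices whose removal leaves components of size at most $k$. Grids and bounded-degree planar graphs are hyperfinite [21]. Expanders are not.

In our rule each player holds a *standing* mixed action, and the players perform two kinds of operation, implemented in Lemma 1.

* In a *call*, each player shouts or stays silent. The call is *correct at $i$* if $i$, when silent, hears it exactly when someone who influences her shouts.
* In a *test*, each player $j$ holds a *trial* mixed action $\tau^j$. The test is *correct at $i$* if she obtains an estimate within $\epsilon$ of $R^i(\tau)$.

Fix positive integers $\Lambda_1<\Lambda_2<\cdots$, for instance $\Lambda_\ell=2^\ell$. Stage $\ell$ uses the parameters
$$\epsilon=2^{-\ell},\quad \Lambda=\Lambda_\ell,\quad b=(\ell+1)^{2\Lambda},\quad q=\frac{(4\ell)^{-b}}{(\Lambda+1)b},\quad J=\lceil \ell/q\rceil,$$
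$$u=(\ell+1)^{J+\ell},\qquad p=\Big(\frac{\epsilon}{2\ell+2}\Big)^{\ell u},\qquad I=\lceil\ell/p\rceil .$$

**Definition 1** SCREENED REGRET TESTING. *Initially each player's standing action is her first action. Stage $\ell=1,2,\dots$ has three steps.*

*(a) Screening. All players take part in $J$ independent waves. A wave starts with everybody dark and counts down $r=\Lambda,\dots,0$. At count $r$ each player lights up spontaneously with probability $1-\exp(-qe^{-r^2/\Lambda})$. Between consecutive counts there is a call in which the lit players shout, and whoever hears it is lit at the next count. Lit players stay lit until the wave ends.*

*A player rests if she is never lit, or if in the first wave in which she is lit this happens only at count $0$. Otherwise she is active.*

*(b) Search. Every trial action is set equal to the standing action, and the active players start searching. The following is repeated $I$ times.*

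* *Each searching player draws a new trial action uniformly from her simplex, and a test is held.*
* *A searching player is now discontent if and only if her estimate exceeds $2\epsilon$.*
* *There follow $u$ calls. Discontent players shout, and searching players who hear become discontent.*
* *Searching players who are not discontent stop searching for the rest of the stage.*

*(c) Each player adopts her trial action as her standing action.*

Stage $\ell$ consists of $n=J\Lambda+I(u+1)$ operations. Each is implemented with error probability $\zeta=\epsilon/(n(\ell+1)^{n+1})$. No parameter depends on the game or the network.

## 3 Properties of screened regret testing

The first lemma shows that calls and tests need neither observation of other players nor large changes in play. Signalling through payoffs is familiar from [1], and contagious discontent from [27].

**Lemma 1** *For all $\ell$ and $\zeta>0$, calls and tests have completely uncoupled implementations of fixed duration, during which each mixed action stays within $\epsilon$ of the standing action. If all degrees and numbers of actions are at most $\ell$, then, conditionally on the past, an operation is incorrect at a given player with probability at most $\zeta$.*

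The waves are a version of the random ball carving of Linial and Saks [20] and Miller, Peng and Xu [23]. They travel only in the direction of influence, and their Gaussian weights adapt to an unknown growth function. For an active player $i$, let $U(i)$ be the set of players joined to $i$ by a chain of active players, each influencing the next and ending at $i$. It includes $i$.

**Lemma 2** *Suppose that $G$ has growth at most $f$ and degrees at most $\ell$, and that all calls in step (a) are correct. Then player $i$ rests with probability at most $\eta_f(\Lambda)+\epsilon$. She is active with $|U(i)|>u$ with probability at most $\epsilon$.*

**Proposition 1** *Let $G$ have growth at most $f$, let each player have at most $K$ actions, and let $\ell\ge\max\{K,f(1)\}$. Under screened regret testing, for every player $i$,*
$$\mathbb P\big\{R^i(\sigma_t)>(\ell+4)2^{-\ell}\text{ for some $t$ in stage }\ell+1\big\}\le\eta_f(\Lambda_\ell)+4\cdot2^{-\ell}.$$

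## 4 Convergence on networks of subexponential growth

**Theorem 1** *Let all players follow screened regret testing. For every subexponential $f$ and every $K$ there is a function $\varphi(t)\to0$ such that*
$$\mathbb E\,R^i(\sigma_t)\le\varphi(t)$$
*for every finite or infinite network of growth at most $f$, every game on it with at most $K$ actions per player, and every player $i$.*

*If also $\sum_\ell\eta_f(\Lambda_\ell)<\infty$, then almost surely $R^i(\sigma_t)\to0$ for all $i$. Every limit point of $(\sigma_t)$ in the product topology is then a Nash equilibrium.*

**Proof.** The stage lengths are deterministic and do not depend on the game. The first claim therefore follows from Proposition 1. The second follows from the same proposition, the Borel–Cantelli lemma and (1). □

**Remark.** (ALMOST SURE CONVERGENCE). With $\Lambda_\ell=2^\ell$, the series converges whenever $\log f(r)=O(r/\log^3r)$. This covers all finite games and all networks of polynomial growth. For any other subexponential $f$, a sparser sequence $(\Lambda_\ell)$ makes it converge. No genericity is needed. The convergence is to the set of equilibria, whereas [11] obtains a single limit in generic finite games.

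**Remark.** (PLAUSIBILITY). The rule uses a common clock and exact observation of one's own payoffs, and $\varphi$ decreases extremely slowly. The content of the theorem is that $\varphi$ does not involve the number of players.

## 5 Networks of exponential growth

Both lower bounds use the following game. Let $G$ have degrees at most $d$. Let $F$ be a simple graph with oriented edges, whose vertices $x$ index disjoint connected sets $W_x\subset V$ of at most $M$ players. We call these sets *teams*. For each arc $a=(y,x)$ of $F$, fix an edge of $G$ joining a *sender* in $W_y$ to a *receiver* in $W_x$. Fix also a rooted spanning tree of each team.

**Definition 2** THE PARITY GAME. *For each arc $a$, draw a uniform sign $\omega_a\in\{-1,1\}$ and a uniform stake $\theta_a\in[0,1]$, all independently. An action of a team member $i$ is a list of signs: $z_a$ for each arc $a$ that she receives, $c_i$, and, unless she is a root, $o_i$. Put*
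$$\mathrm{up}(i)=c_i\prod_{a\text{ received by }i}z_a,\qquad \mathrm{out}(i)=\begin{cases}\mathrm{up}(i)&\text{if $i$ is a root,}\\ o_i&\text{otherwise.}\end{cases}$$
*Each sign has a target determined by the actions of $i$'s neighbors:*

* *the target of $z_a$ is $\omega_a\cdot\mathrm{out}(\text{sender of }a)$;*
* *the target of $c_i$ is the product of $\mathrm{up}(j)$ over the children $j$ of $i$;*
* *the target of $o_i$ is $\mathrm{out}(\text{parent of }i)$.*

*If $c_i$ or $o_i$ misses its target, the cost is $1$. If $z_a$ misses, the cost is $\theta_a$ when the target is $+1$ and $1-\theta_a$ when it is $-1$. The payoff of $i$ is $1-(\text{total cost})/(d+2)$. Players outside the teams have constant payoffs.*

Each player has at most $2^{d+2}$ actions. Let $O_x$ be the realized value of $\mathrm{out}$ at the root of $W_x$ in period $t$. If all signs hit their targets in team $x$ and in the teams $y$ with an arc to $x$, then
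$$O_x=\prod_{a=(y,x)}\omega_aO_y.\tag{2}$$
Let $\delta_x$ be the probability that (2) fails in period $t$. Let $Q_x$ be the expected total regret in period $t$ of the players in these same teams. Both include the randomness of the game.

Say that $F$ is *$t$-branching* if, for every $x$, distinct directed walks of length at most $t$ that end at $x$ start at distinct vertices. This holds if the underlying graph has no cycle of length at most $2t$. In the next two lemmas, $F$ is $t$-branching and the players follow an informed procedure without a public signal.

**Lemma 3** *There is a constant $C$, depending only on $M$ and $d$, such that $\delta_x\le CQ_x^{1/4}$ for all $x$.*

**Lemma 4** *There are integers $\kappa_x\in\{0,\dots,t\}$ such that every $x$ with $\delta_x<1/8$ has at most one incoming arc $(y,x)$ with $\kappa_y\ge\kappa_x$.*

The number $\kappa_x$ measures how far back in $F$ one must look to predict $O_x$.

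Let $T_L$ be obtained from the infinite rooted binary tree by replacing each vertex with a path of $L$ vertices, and joining the top of each child's path to the bottom of its parent's path. Its balls have size $O(2^{r/L})$, so its exponential growth rate can be made arbitrarily small.

For $n\ge3$, the *butterfly* has vertex set $\mathbb Z_n\times\{0,1\}^n$. The vertex $(j,w)$ is joined to $(j-1,w)$ and to $(j-1,w')$, where $w'$ is $w$ with bit $j$ flipped. Butterflies form a hyperfinite family, since removing every $k$-th layer leaves components of size at most $k2^k$.

**Theorem 2** *(a) Let $G$ contain some $T_L$ as a subgraph. For every completely uncoupled rule there is a game on $G$, with at most $16$ actions per player, in which some player's regret does not tend to zero in probability.*

*(b) There are $c>0$ and a random game on each butterfly, with at most $16$ actions per player, such that every completely uncoupled rule has $\mathbb E\bar R(\sigma_t)\ge c$ for all $t<n$.*

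**Remark.** (AMENABILITY). A finitely generated solvable group either has polynomial growth or contains two elements that generate a free semigroup [25]. In the first case Theorem 1 applies to its Cayley graphs. In the second, a Cayley graph whose generators include these two elements contains $T_1$. Completely uncoupled learning can therefore fail on amenable Cayley graphs.

## 6 Hyperfinite networks

If the rules may depend on the network, the boundary can be located exactly.

**Theorem 3** *Let $\mathcal G$ be a family of finite networks with degrees at most $d$.*

*(a) Suppose that $\mathcal G$ is hyperfinite. For all $\delta>0$ and $K$ there is a $T$ such that every $G\in\mathcal G$ has a set $Z$ of players with the following property. If the members of $Z$ always play their first action and all others follow screened regret testing, then*
$$\mathbb E\bar R(\sigma_t)\le\delta\qquad\text{for all }t\ge T,$$
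*in every game on $G$ with at most $K$ actions per player.*

*(b) Suppose that $\mathcal G$ is not hyperfinite. There is a $c>0$ such that, for every $T$, some $G\in\mathcal G$ carries a random game with at most $2^{d+2}$ actions per player in which every informed procedure has*
$$\mathbb E\bar R(\sigma_t)\ge c\qquad\text{for all }t\le T.$$

Part (b) rests on two facts about graphs. The first extracts, from any non-hyperfinite family, a system of bounded teams with many links and no short cycles. It is a finite relative of the constructions of Gaboriau and Lyons [10], Kun [19] and Bowen [4].

**Lemma 5** *Let $\mathcal G$ have degrees at most $d$ and not be hyperfinite. There are $M$ and $c_0>0$ with the following property. For every $g\ge2$ there are $G\in\mathcal G$, a simple graph $F$ with no cycle of length at most $g$, and disjoint connected sets $W_x\subset V(G)$, $x\in V(F)$, of size at most $M$, such that $W_x$ and $W_y$ are adjacent in $G$ whenever $xy\in E(F)$, and*
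$$|E(F)|\ge50|V(F)|+c_0|V(G)|.$$

The second is a sparse form of the random tournament argument of Erdős and Moon [7]. We use it much as depth-robust graphs are used in proofs of sequential work [22].

**Lemma 6** *A simple graph with $n\ge1$ vertices and $m\ge50n$ edges has an orientation such that, for every real function $\kappa$ on the vertices, more than $m/4$ arcs $(y,x)$ satisfy $\kappa_y\ge\kappa_x$.*

In Theorem 3(a), each player is told one bit, namely whether she belongs to $Z$. By Theorem 2(b), this advice cannot be dropped in general. It can be dropped when influence is mutual. If every player has at least two actions, that is the case in almost every game on a given network.

**Theorem 4** *There is a completely uncoupled rule with the following property. For every hyperfinite family $\mathcal G$ of bounded degree and every $K$, we have $\mathbb E\bar R(\sigma_t)\to0$ uniformly over $G\in\mathcal G$ and over games on $G$ with mutual influence and at most $K$ actions per player.*

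**Remark.** (RATES OF CONVERGENCE). If $G$ is $d$-regular with $d\ge100$, the proof of Theorem 3(b) applies with $F=G$ and one-player teams. The average regret then stays above a constant until $t$ reaches half the girth, which can be of order $\log N$ [8]. Correlated equilibrium meets no such obstacle. Payoff-based bounds on internal regret hold against arbitrary opponents [3], and hence on every network.

**Remark.** (OPEN CASES). The games in our lower bounds have one-way influence. We do not know whether Theorem 3(b) remains true if players also observe neighbors who do not influence them. Theorems 1 and 2 settle which growth bounds suffice for completely uncoupled learning, but they do not classify individual networks of exponential growth that contain no $T_L$.

## 7 Proofs

**Proof of Lemma 1.** We first describe a *rehearsal*, in which every player $j$ picks a pure action $s^j$ and learns $\gamma^j(s)$. Let $\pi^j$ be her standing action. For each of the $\ell+2$ values $\lambda=0,\epsilon/(\ell+1),\dots,\epsilon$, every player $j$ plays $(1-\lambda)\pi^j+\lambda s^j$ for $T$ periods.

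The probability $P_y(\lambda)$ that $i$ receives payoff $y$ is a polynomial in $\lambda$ of degree at most $\ell+1$. Its value at $1$ is $1$ if $y=\gamma^i(s)$ and $0$ otherwise. By Lagrange interpolation, $P_y(1)$ is a linear combination of the $\ell+2$ sampled values, with coefficients that depend only on $\ell$.

Player $i$ substitutes empirical frequencies in this formula and selects an observed $y$ with the largest result. She has at most $\ell^{\ell+1}$ possible payoffs. By Hoeffding's inequality, the probability that all results are within $1/3$ of the truth tends to one as $T\to\infty$, uniformly over games, $\pi$ and $s$. On that event she selects $\gamma^i(s)$.

A call consists of many pairs of rehearsals. In the first of a pair, everybody picks a uniformly random action. In the second, silent players repeat their action and shouting players draw again. A player hears the call if her two results differ in some pair.

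Suppose that the rehearsals succeed and $i$ is silent. If nobody who influences her shouts, she hears nothing. If such a player $j$ shouts, there are two profiles on $B_1(i)$ that differ only at $j$ and give $i$ different payoffs. Each pair produces these two profiles with probability at least $\ell^{-2(\ell+1)}$. Enough pairs therefore give error at most $\zeta/2$.

In a test, each player $j$ rehearses many independent draws from the mixture of $\tau^j$ and the uniform distribution, with weight $\epsilon/(8\ell)$ on the latter. Player $i$ averages her results separately for each of her actions $a$. The bias relative to $\gamma^i(a,\tau^{-i})$ is at most $\epsilon/8$. With enough draws, all these averages are within $\epsilon/2$ of $\gamma^i(a,\tau^{-i})$, except with probability $\zeta/2$. They then determine $R^i(\tau)$ within $\epsilon$.

Finally, choose $T$ so large that all of $i$'s rehearsals in one operation succeed except with probability $\zeta/2$. □

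**Proof of Lemma 2.** Let $D(j)$ be the length of a shortest chain of influence from $j$ to $i$. Put $N_r=\#\{j:D(j)\le r\}$, $N_{-1}=0$ and $w_r=e^{-r^2/\Lambda}$.

In a given wave, $i$ is lit if and only if some $j$ lights spontaneously at a count $r\ge D(j)$. She is lit before count $0$ if and only if this happens with $r>D(j)$. Set
$$\mu=q\sum_{r=0}^\Lambda w_rN_r,\qquad \mu_0=q\sum_{r=0}^\Lambda w_r(N_r-N_{r-1}).$$
She is lit with probability $1-e^{-\mu}$. Given that she is lit, the probability that this happens only at count $0$ is
$$\frac{e^{-(\mu-\mu_0)}(1-e^{-\mu_0})}{1-e^{-\mu}}=\frac{e^{\mu_0}-1}{e^\mu-1}\le\frac{\mu_0}{\mu}.$$

Let $X$ take the value $r\in\{0,\dots,\Lambda\}$ with probability $qw_rN_r/\mu$. We have $w_r-w_{r+1}\le w_r(2r+1)/\Lambda$ and $w_\Lambda\le w_\Lambda(2\Lambda+1)/\Lambda$. Summation by parts therefore gives $\mu_0/\mu\le(2\mathbb EX+1)/\Lambda$. Since $\mu\ge q$, Jensen's inequality gives
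$$e^{(\mathbb EX)^2/\Lambda}\le\mathbb Ee^{X^2/\Lambda}=\frac q\mu\sum_{r=0}^\Lambda N_r\le(\Lambda+1)f(\Lambda).$$
Hence $\mu_0/\mu\le\eta_f(\Lambda)$. The waves are independent and identically distributed, and $i$ is never lit with probability at most $e^{-qJ}\le\epsilon$. This proves the first claim.

For the second, note that if an active player is first lit in a certain wave, then everybody she influences is lit in that wave. Along a chain of active players, the index of the first wave in which they are lit is therefore nonincreasing.

Put $k=J+\ell$. There are at most $\ell^k$ chains of $k+1$ distinct players ending at $i$. Each admits at most $2^{k+J}$ nonincreasing assignments of wave indices. Fix a chain and an assignment.

Balls of radius $2\Lambda$ have at most $b$ members, so the chain contains at least $k/b$ players at mutual distances greater than $2\Lambda$. The events that these players are lit in their assigned waves are independent. Each has probability at most $q(\Lambda+1)b=(4\ell)^{-b}$. An active chain of this length thus exists with probability at most
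$$\ell^k\,2^{k+J}(4\ell)^{-k}=2^{J-k}=\epsilon .$$
If there is none, then $U(i)\subset B_k(i)$, and so $|U(i)|\le u$. □

**Proof of Proposition 1.** Couple stage $\ell$ with an ideal stage that uses the same spontaneous lightings and the same draws of trial actions. In the ideal stage every call is correct. Each ideal estimate equals the actual estimate if that is within $\epsilon$ of the ideal regret, and equals the ideal regret otherwise.

Except with probability $n(\ell+1)^{n+1}\zeta=\epsilon$, all operations are correct throughout $B_{n+1}(i)$. On that event, induction on $m$ shows that the two stages agree on $B_{n+1-m}(i)$ after $m$ operations. They therefore produce the same standing actions on $B_1(i)$. We analyze the ideal stage.

By Lemma 2, except with probability $\eta_f(\Lambda)+2\epsilon$, player $i$ is active and $U=U(i)$ has at most $u$ members. Every active player who influences a member of $U$ belongs to $U$. Let $S$ be the set of members of $U$ who are still searching.

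We claim that if a member of $S$ influences a member of $U$, the latter is also in $S$. This holds initially, when $S=U$. Since $|U|\le u$, one repetition replaces $S$ by the set of players reachable, along chains within $S$, from a member whose estimate exceeds $2\epsilon$. That set has the claimed property again.

It follows that $i$ stops only when $S$ becomes empty. She has then just passed a test, and nobody who influences her changes trial action again. Her final regret is at most $3\epsilon$.

In each repetition the members of $S$ draw afresh, while all other players who influence them keep their trial actions. The induced finite game among $S$ has a Nash equilibrium $\sigma^*$. Put $\lambda=\epsilon/(2\ell+2)$. A uniform draw from $j$'s simplex $\Sigma_j$ lies in $(1-\lambda)\sigma^{*j}+\lambda\Sigma_j$ with probability at least $\lambda^\ell$.

With conditional probability at least $p$, this happens for all $j\in S$. By (1), all members of $S$ then have regret at most $\epsilon$, so they all stop. The probability that $i$ has not stopped after $I$ repetitions is thus at most $(1-p)^I\le\epsilon$.

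Altogether, $i$'s regret at the new standing profile is at most $3\epsilon$, except with probability $\eta_f(\Lambda)+4\epsilon$. During stage $\ell+1$ every mixed action is within $\epsilon/2$ of that profile. By (1), this adds at most $(\ell+1)\epsilon$ to her regret. □

**Information in the parity game.** Let $\xi_x$ consist of the variables $(\omega_a,\theta_a)$ of the arcs entering $x$, together with all private randomization in team $x$, including that used to draw actions. The $\xi_x$ are independent. Let $\mathcal F_x(k)$ be generated by those $\xi_y$ for which $F$ has a directed walk of length less than $k$ from $y$ to $x$. In particular, $\mathcal F_x(0)$ is trivial.

A player is influenced only by her teammates and by the senders of her arcs. By induction on $t$, the mixed and realized actions of team $x$ up to period $t$ are $\mathcal F_x(t)$-measurable. If $F$ is $t$-branching, then for each $x$,
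$$\xi_x\text{ and the }\sigma\text{-fields }\mathcal F_y(t),\ (y,x)\text{ an arc of }F,\text{ are independent.}\tag{3}$$

**Proof of Lemma 3.** We may assume $Q=Q_x\le1$. Below, $C$ denotes constants depending only on $M$ and $d$.

Condition first on the game and on $\sigma_t$. The *impurity* $\iota$ of a random sign is the probability of its less likely value. The impurity of a product is at most the sum of the impurities of its factors. The *excess* of one of a player's signs is its expected cost minus the least expected cost that she could attain for it. Targets depend only on other players' actions, so the excesses of $i$'s signs sum to $(d+2)R^i(\sigma_t)$.

Consider a sign $z_a$ in one of the teams counted in $Q$. Let $v$ be the conditional probability that its target is $+1$. The expected costs of its two values differ by $|v+\theta_a-1|$, so its excess is at least $|v+\theta_a-1|\,\iota(z_a)$. By (3), $\theta_a$ is independent of $v$. Thus, for every $\lambda>0$,
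$$\mathbb E\,\iota(z_a)\le2\lambda+CQ/\lambda ,$$
and hence $\mathbb E\,\iota(z_a)\le C\sqrt Q$.

For a sign $c_i$ or $o_i$, the least expected cost is the impurity of the target. Therefore
$$\mathbb P(\text{miss})=\iota(\text{target})+\text{excess},\qquad \iota(\text{sign})\le\iota(\text{target})+\mathbb P(\text{miss}).$$
Apply these relations to the signs $c_i$ from the leaves to the root, and then to the signs $o_i$ from the root to the leaves. In the teams counted in $Q$, all these signs have expected impurity and expected miss probability at most $C\sqrt Q$.

Finally, let $a$ enter $x$. The target of $z_a$ has expected impurity at most $C\sqrt Q$, and
$$\min\{\theta_a,1-\theta_a\}\,\mathbb P(\text{miss})\le\iota(\text{target})+\text{excess}.$$
Its expected miss probability is therefore at most $2\lambda+C\sqrt Q/\lambda$ for every $\lambda>0$, and hence at most $CQ^{1/4}$.

Relation (2) holds if these signs $z_a$, and all the signs $c_i$ and $o_i$ just considered, hit their targets. A union bound completes the proof. □

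**Proof of Lemma 4.** Put
$$\beta_x(k)=\mathbb E\big|\mathbb E[O_x\mid\mathcal F_x(k)]\big|,\qquad \kappa_x=\min\{k:\beta_x(k)\ge1/2\}.$$
Since $\beta_x(t)=1$, we have $\kappa_x\le t$. The two sides of (2) differ by $2\delta_x$ in $L^1$. By (3), for $1\le k\le t$, the conditional expectation of the right side given $\mathcal F_x(k)$ is $\prod_{a=(y,x)}\omega_a\,\mathbb E[O_y\mid\mathcal F_y(k-1)]$, and its factors are independent. Hence
$$\beta_x(k)\le2\delta_x+\prod_{(y,x)}\beta_y(k-1).\tag{4}$$

Suppose that $\delta_x<1/8$ and that two arcs $(y,x)$ satisfy $\kappa_y\ge\kappa_x$. The random signs $\omega_a$ give the right side of (2) mean zero. So $\beta_x(0)\le2\delta_x<1/4$, and $\kappa_x\ge1$. At $k=\kappa_x$, two of the factors in (4) are below $1/2$, and the others are at most $1$. Thus $\beta_x(\kappa_x)<1/4+1/4$, a contradiction. □

**Proof of Theorem 2.** (a) Let $F$ be the binary tree oriented toward its root. The teams are the paths that make up $T_L$, each rooted at its top. Define the parity game on $T_L$, numbering the actions in the same way in every team, and give the other players of $G$ constant payoffs. Each player has at most four signs, and $F$ is $t$-branching for every $t$.

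The subtree below each $x$ is a copy of the whole tree, and all players use the same rule. Hence $\beta_x$ and $\kappa_x$ do not depend on $x$. The root $x_0$ has two incoming arcs, so Lemma 4 gives $\delta_{x_0}\ge1/8$. By Lemma 3, $Q_{x_0}\ge(8C)^{-4}$ in every period.

The quantity $Q_{x_0}$ is the expected total regret of $3L$ fixed players. If their regrets tended to zero in probability in every game, bounded convergence would give $Q_{x_0}\to0$, a contradiction.

(b) Use one-player teams, and orient the edges from layer $j-1$ to layer $j$. Every player lists the arc that preserves $w$ first. For $t<n$ this graph is $t$-branching, and the walks of length at most $t$ ending at any vertex form a complete binary tree. So $\kappa_x$ is again constant, and $Q_x\ge(8C)^{-4}$ for all $x$. Each player is counted in three of the $Q_x$, and the claim follows by summation. □

**Proof of Lemma 5.** Since $\mathcal G$ is not hyperfinite, there is an $\alpha\in(0,1)$ with the following property. For every $k$, some $G\in\mathcal G$ has no set of at most $2\alpha N$ vertices whose removal leaves components of size at most $k$. Put
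$$\rho=1-\frac{\alpha^2}{4d^2},\qquad L=3h,\qquad \nu=\rho^h,$$
where $h$ is a large integer to be chosen depending only on $\rho$. Given $g$, take such a $G$ for $k=(d+1)^{gL}$.

*Step 1: a subgraph on which random walk spreads.* Starting from $G$, repeatedly delete a set $W$ of at most $k$ vertices that has fewer than $\alpha|W|$ edges to the rest of the current graph. Let $H$ be what remains, and let $n=|V(H)|$.

At most $\alpha N$ edges were cut. Removing from $G$ one endpoint of each, together with all of $H$, leaves components of size at most $k$. Hence $n>\alpha N$. In $H$, every set $W$ of at most $k$ vertices has at least $\alpha|W|$ boundary edges.

Let $P$ be the random walk on $H$ that moves to each neighbor with probability $1/(2d)$ and otherwise stays put. The matrix $P$ is symmetric and positive semidefinite. Let $\phi$ be a function supported on at most $k$ vertices. Applying the boundary bound to the level sets of $\phi^2$, and then the Cauchy–Schwarz inequality, gives
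$$\alpha\|\phi\|_2^2\le\sum_{vw\in E(H)}|\phi(v)^2-\phi(w)^2|\le\sqrt{2d}\,\|\phi\|_2\Big(\sum_{vw\in E(H)}(\phi(v)-\phi(w))^2\Big)^{1/2}.$$
The last sum equals $2d\langle\phi,(\mathrm{Id}-P)\phi\rangle$, so $\langle\phi,P\phi\rangle\le\rho\|\phi\|_2^2$. The restriction of $P$ to any ball of radius $gL$ thus has norm at most $\rho$. Consequently
$$P^j(v,w)\le\rho^j\qquad\text{for all }v,w\text{ and all }j\le gL.\tag{5}$$

*Step 2: random wires.* Make each vertex of $H$ a *terminal* independently with probability $\nu$. Then make each walk $(v_0,\dots,v_L)$ whose ends are distinct terminals a *wire*, independently with probability
$$\frac{200}{\nu}\prod_{j=1}^LP(v_{j-1},v_j).$$
By (5), this is at most $200\nu^2$, which is below one for large $h$. The expected number of wires is at least $200\nu n(1-\nu^3)$.

The first $h+1$ and the last $h+1$ positions of a wire are its *end segments*. We bound the expected numbers of four kinds of *defect*, using (5) and the symmetry of $P$.

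1. A wire whose two end segments meet. Such a wire returns to a vertex after at least $h$ steps. The expected number is at most $200\nu n(L+1)^2\rho^h$.

2. Two wires with four distinct ends that meet. The walks that visit a given vertex at a given position have total $P$-weight one. The expected number is at most $(200\nu)^2n(L+1)^2$.

3. Two wires with exactly one common end $x$ that meet at positions $j,j'$, counted from $x$, with $\max\{j,j'\}>h$. For given $x,j,j'$ and given directions of the two wires, the total $P$-weight is at most $P^{j+j'}(x,x)\le\rho^h$. Three terminals are needed. The expected number is at most $4\cdot200^2\nu n(L+1)^2\rho^h$.

4. A cycle of $j$ distinct wires through $j$ distinct terminals, with $2\le j\le g$, ignoring directions. For each $j$, the expected number is at most $400^j\sum_xP^{jL}(x,x)\le n(400\nu^3)^j$.

The expected total number of defects is $O(L^2\nu^2n)$, with an absolute constant. Since $L^2\nu\to0$ as $h\to\infty$, we can fix $h$, independently of $g$, so that the expected number of wires exceeds the expected number of defects by at least $100\nu n$.

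Delete one wire from each defect. The expected number of terminals is $\nu n$. Hence in some outcome the number $m$ of remaining wires and the number $n'$ of terminals satisfy
$$m-50n'\ge50\nu n\ge50\nu\alpha N .$$
Fix this outcome and discard the terminals that have no wires. Let $F$ have the remaining terminals as vertices and the remaining wires as edges. Since no defect of the fourth kind remains, $F$ is simple and has no cycle of length at most $g$.

*Step 3: teams.* Start with $W_x$ equal to the union of the end segments at $x$. These sets are connected. They are pairwise disjoint, because any intersection would be a defect. For the same reason, a vertex visited by a wire at a position strictly between $h$ and $2h$ lies on no other wire.

Follow a wire from its start $x$ to its end $y$. Take its last visit to a vertex of its own initial segment, and its first later visit to a vertex of its own final segment. The vertices visited in between belong to neither segment, so they lie on no other wire. Add them to $W_x$.

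The sets remain connected and disjoint, and $W_x$ is now adjacent to $W_y$. Each $W_x$ lies within distance $L$ of $x$. The lemma holds with $M=(d+1)^L$ and $c_0=50\nu\alpha$. □

**Proof of Lemma 6.** Two distinct orientations with the same out-degrees differ on a set of arcs that is balanced at every vertex, and such a set contains a directed cycle. An acyclic orientation is therefore determined by its out-degrees. So the number of acyclic orientations is at most
$$\prod_x(1+\deg x)\le(1+2m/n)^n<e^{m/8},$$
where the last step uses $m/n\ge50$.

By Hoeffding's inequality, a uniformly random orientation disagrees with a given one on at most $m/4$ edges with probability at most $e^{-m/8}$. Hence some orientation disagrees with every acyclic orientation on more than $m/4$ edges.

Given $\kappa$, order the vertices by increasing $\kappa$, breaking ties arbitrarily. More than $m/4$ arcs $(y,x)$ point backward in this order, and each of them satisfies $\kappa_y\ge\kappa_x$. □

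**Proof of Theorem 3.** (a) Choose $k$ so that every $G\in\mathcal G$ has a set $Z$ of at most $\delta N/2$ players whose removal leaves components of size at most $k$. With the actions in $Z$ fixed, the others play a game on a network of growth at most $f\equiv k$. By Theorem 1, their expected regrets are at most $\delta/2$ after a time that depends only on $\delta$, $k$ and $K$. The members of $Z$ contribute at most $\delta/2$ to the average.

(b) Apply Lemma 5 with $g=2T$, orient $F$ by Lemma 6, and take the parity game. Write $m=|E(F)|$. Then $m\ge c_0N$ and $|V(F)|\le m/50$, and the degrees of $F$ are at most $dM$.

It suffices to prove the bound for each fixed value of the public signal, so assume there is none. Let $t\le T$. Then $F$ is $t$-branching.

For the numbers $\kappa_x$ of Lemma 4, more than $m/4$ arcs $(y,x)$ satisfy $\kappa_y\ge\kappa_x$. By that lemma, at most $|V(F)|\le m/50$ of these arcs enter vertices with $\delta_x<1/8$. At least $m/(5dM)$ vertices therefore have $\delta_x\ge1/8$.

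Each player is counted in at most $1+dM$ of the quantities $Q_x$, and $|V(F)|\le N$. Lemma 3 and Hölder's inequality now give
$$\frac{c_0N}{40dM}\le\sum_x\delta_x\le CN^{3/4}\Big(\sum_xQ_x\Big)^{1/4}\le CN\big((1+dM)\,\mathbb E\bar R(\sigma_t)\big)^{1/4}.$$
The constants $c_0$, $M$ and $C$ do not depend on $T$, which proves the claim. □

**Proof of Theorem 4.** We replace step (a) of Definition 1 by a local greedy partition, in the spirit of Hassidim, Kelner, Nguyen and Onak [15]. Adjacency below refers to the influence relation, which is now an undirected subgraph of $G$.

All players start undecided. For each $\theta=1/\ell,2/\ell,\dots,1$ in turn, the following round is repeated $8^\ell$ times. A connected set $W$ of at most $\ell$ undecided players is *eligible* if it has at most $\theta|W|$ undecided neighbors outside $W$. Everybody tosses a fair coin. An eligible set is *accepted* if its members all toss heads and those neighbors all toss tails. Its members then become active, and those neighbors rest. Players still undecided after the last round also rest.

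Distinct accepted sets are disjoint and not adjacent. Thus $|U(i)|\le\ell\le u$ for every active $i$.

A player's status is determined by the graph and the coins within some distance $r_0=r_0(\ell)$. To learn these, each player draws her coins in advance, together with a random name from a large finite set. In each of $r_0+1$ exchanges she announces her name, her coins, and the announcements she has received so far.

For degrees at most $\ell$ there are finitely many possible announcements. An exchange is implemented by one call for each of them. If the names near $i$ are distinct and the calls near $i$ are correct, she can compute her status. Choose first the set of names and then the error of the calls so that her status is wrong with probability at most $\zeta$.

The new screening step can now be treated as a single operation in the proof of Proposition 1. That proof gives, for large $\ell$ and all $t$ in stage $\ell+1$,
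$$\mathbb E\bar R(\sigma_t)\le(\ell+6)2^{-\ell}+\psi_\ell,$$
where $\psi_\ell$ is the expected fraction of resting players in the error-free partition.

It remains to bound $\psi_\ell$. Let $d$ bound the degrees in $\mathcal G$ and fix $\delta\in(0,1)$. For large $\ell$, every $G\in\mathcal G$ has a set $Z$ of at most $\delta N$ players whose removal leaves components of size at most $\ell$. Let $\theta$ be the least multiple of $1/\ell$ that is at least $\sqrt\delta$.

An eligible set is accepted with probability at least $4^{-\ell}$, and a player becomes active at most once. So at the start of one of the $8^\ell$ rounds with this $\theta$, the expected number of players in eligible sets is at most $2^{-\ell}N$. At most $\theta N$ players have been put to rest before that round.

Consider at that moment the components formed by the undecided players outside $Z$. Each has at most $\ell$ members, and its undecided outside neighbors lie in $Z$. An ineligible component $W$ has more than $\theta|W|$ such neighbors. The ineligible components therefore contain at most $d\delta N/\theta$ players in total. Counting every undecided player as resting, we obtain
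$$\psi_\ell\le\theta+\delta+d\delta/\theta+2^{-\ell}\le(d+2)\sqrt\delta+1/\ell+2^{-\ell}.$$
This bound is uniform over networks and games, and $\delta$ was arbitrary. □
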